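# The Cost of Discovering a Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a learner gains from a symmetry that it has to discover. The target is a circular convolution on $n$ coordinates with a Gaussian filter, whose inputs and outputs are listed in an unknown order. If the order is known, $O(1)$ noisy examples suffice for any fixed accuracy. If it is unknown, exhaustive search needs only $O(\log n)$. We prove that every estimator of polylogarithmic degree needs $n/\mathrm{polylog}(n)$ examples, which is the cost of a fully connected layer up to logarithms. This holds for all side lengths in any fixed dimension. We then give a polynomial-time algorithm that recovers the exact sharing pattern from $n\,\mathrm{polylog}(n)$ examples, for convolution over any unknown finite group.

---

A convolution has $n$ parameters where a fully connected layer has $n^2$, and it needs correspondingly less data. The saving depends on knowing which weights are equal. That knowledge amounts to only $O(n\log n)$ bits, and each example supplies $n$ output values, so a few examples ought to replace it. Yet in practice the pattern is nearly always supplied by hand. **Can an efficient learner obtain the statistical benefit of a convolution without being told which weights to share?**

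We answer this question within the low-degree framework, a standard model of efficient computation for noisy estimation problems. Up to logarithmic factors, the answer is no. The pattern becomes accessible only when there are already enough examples to learn the layer without it.

Many methods try to learn convolutional structure or weight sharing from data (*e.g.*, Neyshabur, 2020; Zhou et al., 2021; Yeh et al., 2022). Huh (2026) singles out the failure of standard training to find exact sharing patterns, and calls for priors that find algebraic structure without combinatorial search. Soleymani et al. (2026) discover an unknown subgroup efficiently when it has bounded index in a known group, and Tahmasebi & Weber (2026) study adaptation to unknown symmetries of dynamical systems. In our setting the hidden group has index $(n!)^2/n$ in $S_n\times S_n$. On the negative side, Kiani et al. (2024) prove hardness for nonlinear networks whose symmetry is known. Ng (2004) and Li et al. (2021) derive sample lower bounds from the symmetries of the training algorithm. Their arguments are information-theoretic, and for learners that are merely indifferent to the order of coordinates, no such argument can give more than $O(\log n)$ here. Low-degree lower bounds are known for planted cycles (Mao et al., 2023), correlated graphs (Ding et al., 2023), and seriation and feature matching (Even et al., 2025). The last is closest in technique, as it also applies the method of Schramm & Wein (2022) to a hidden permutation.

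The *new ingredient* is a bound, with the optimal power of $n$, on the joint cumulants of the events "these two weights are shared". Each event is a linear equation in four hidden group elements, and some equations imply others, so the events can be strongly dependent. We show that *the implications strong enough to help a learner all force two coordinates to occupy the same position*. A permutation never does this, and the corresponding terms cancel exactly.

Section 1 defines the problem and treats it without computational constraints. Section 2 gives the lower bound, and Section 3 the algorithm. Proofs are in Appendix A, and Appendix B collects the facts about cumulants that we use.

## 1. Hidden Convolutions

Let $G$ be a group of order $n$. Each output coordinate $i\in[n]$ has a position $g_i\in G$, and each input coordinate $j\in[n]$ has a position $h_j\in G$.

**Definition 1.1.** A **hidden convolution** over $G$ is the random matrix
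$$W_{ij}=w(g_i^{-1}h_j),$$
where $g,h:[n]\to G$ are uniformly random bijections and the filter values $w(a)$, $a\in G$, are standard Gaussians, all independent.

The learner sees $N\ge1$ independent examples $(x,y)$, with
$$y=Wx+z,\qquad x\sim\mathcal N(0,I/n),\qquad z\sim\mathcal N(0,I).$$
Thus signal and noise have equal variance in each output. We collect the examples as $Y=WX+Z$, with $X,Y,Z\in\mathbb R^{n\times N}$. The **risk** of an estimator is
$$R(\hat W)=\mathbb E\|\hat W-W\|_F^2/n^2 .$$
This is its excess prediction error per output. The estimator $\hat W=0$ has risk $1$.

Two cells $e=(i,j)$ and $f=(i',j')$ are **tied** if $g_i^{-1}h_j=g_{i'}^{-1}h_{j'}$. We write $T_{ef}$ for the indicator of this event. The **sharing pattern** is the partition of the cells into $n$ classes of tied cells. These classes are the orbits of $G$, acting by left multiplication on all positions.

> **Example 1.1 (Circular Convolution).** Let $G=\mathbb Z_4$, $w=(a,b,c,d)$, $g=(0,2,1,3)$ and $h=(1,0,3,2)$. Then
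> $$W=\begin{pmatrix}b&a&d&c\\ d&c&b&a\\ a&d&c&b\\ c&b&a&d\end{pmatrix}.$$
> Taking $G=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ gives a convolution of $n_1\times n_2$ images whose pixels have been shuffled.

Two baselines show what is at stake.

**Observation 1.1.** *The estimator $\hat W^0=(n/N)YX^{\mathsf T}$ has risk $(2n+1)/N$. Averaging its entries over each class of the true sharing pattern gives risk at most $3/N$.*

With unlimited computation, an unknown pattern costs only a logarithmic factor at any fixed accuracy.

**Proposition 1.2.** *There is an estimator, depending only on $(X,Y)$, whose risk is $O\big(\sqrt{\log n/N}+n^{-1/2}\big)$ for every abelian group of order $n$.*

The estimator is least squares over all possible patterns, and it takes time $e^{O(n\log n)}$.

## 2. Limits of Low-Degree Learners

In this section $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_q}$, written additively. The side lengths $n_1,\dots,n_q$ are arbitrary and may be known to the learner.

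**Definition 2.1.** A statistic has **degree $D$** if, for each $X$, it is a polynomial of degree at most $D$ in the entries of $Y$. Its coefficients may be arbitrary measurable functions of $X$. An estimator has degree $D$ if each of its entries does.

Ridge regression has degree one. So does gradient descent on a linear layer with squared loss and preset step sizes, for any number of steps. Polylogarithmic degree also covers unnormalized power iterations with polylogarithmically many steps, and weighted counts of subgraphs of polylogarithmic size. Failure at such degrees is widely used as evidence against polynomial-time algorithms (Schramm & Wein, 2022).

**Theorem 2.1.** *For each $q$ there is a constant $C$ such that the following hold whenever $D\ge1$ and $N\le n/(CD^{16})$.*

*(a) Every estimator of degree $D$ satisfies*
$$R(\hat W)\ge 1-CN/n .$$

*(b) For cells $e,f$ in different rows and different columns, every statistic $\varphi$ of degree $D$ satisfies*
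$$\mathbb E(\varphi-T_{ef})^2\ge(1-CN/n^2)\operatorname{Var}(T_{ef}).$$

So neither the weights nor the ties can be estimated appreciably better than by a constant. With $N=n^{1-\delta}$ examples, this remains true up to degree $\Omega(n^{\delta/16})$.

The shuffle can be removed from the data if the learner ignores the order of coordinates. Call an estimator **order-blind** if permuting the input and output coordinates permutes the columns and rows of its estimate in the same way.

**Corollary 2.2.** *Let the positions $g,h$ be fixed, so that $W$ is an ordinary convolution with a Gaussian filter. Then Theorem 2.1(a) holds for every order-blind estimator of degree $D$.*

### 2.1 Cumulants of Ties

Theorem 2.1 rests on the following bound. We refer to rows and columns together as **vertices**.

**Theorem 2.3.** *Let $T_1,\dots,T_k$ be tie indicators, each for two cells in different rows and different columns, with repetitions allowed. If they involve $v$ vertices in total, then*
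$$|\kappa(T_1,\dots,T_k)|\le(8k)^k\Big(\frac{2^qv^2}{n}\Big)^{v/2-1}.$$

A configuration on $v$ vertices can be placed around a given cell in about $n^{v-2}$ ways. Its squared cumulant is at most of order $n^{2-v}$, so the powers of $n$ cancel.

> **Example 2.1 (Hexagon).** Tie $(i,j)$ to $(j,i)$ for $1\le i<j\le3$. The three ties say that $g_1+h_1=g_2+h_2=g_3+h_3$, so any two imply the third. Their cumulant is $(1+o(1))n^{-2}$, and $v=6$. The exponent in Theorem 2.3 is therefore attained.

### 2.2 Ties and Collisions

Let $V$ be a set of vertices. We identify an integer linear form in their positions with its coefficient vector in $\mathbb Z^V$. Two kinds of forms occur:

- A **tie form** is $(h_j-g_i)-(h_{j'}-g_{i'})$, with $i\ne i'$ and $j\ne j'$.
- A **collision** is $g_i-g_{i'}$ with $i<i'$, or $h_j-h_{j'}$ with $j<j'$.

A form *touches* the vertices in its support. All nonzero coefficients are $\pm1$. In each form the row coefficients sum to zero, and so do the column coefficients. A family of tie forms is **admissible** if no collision is an integer combination of its members.

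> **Example 2.2 (Forced Collision).** Tie both $(1,j)$ and $(2,j)$ to $(i,j')$. Together these force $g_1=g_2$. Repeat this $m$ times with fresh $i,j,j'$, so that $v=3m+2$. If positions were independent, all these ties would hold with probability $n^{-m-1}$, far above $n^{1-v/2}$ for large $m$. This is why we cannot approximate the hidden permutations by independent positions.

For a family $M$ of forms, let $\operatorname{rk}M$ be its rank over $\mathbb Q$, and let $\Lambda(M)=\mathbb Z^V\cap\operatorname{span}_{\mathbb Q}M$.

**Definition 2.2.** Families $M,M'$ are **separated** if $\Lambda(M\cup M')=\Lambda(M)\oplus\Lambda(M')$. A family is **connected** if it cannot be partitioned into two nonempty separated subfamilies.

**Lemma 2.4.** *Let $E$ be a connected family of tie forms and collisions, containing at least one tie form and touching $v$ vertices. If its tie forms are partitioned into admissible families $B_1,\dots,B_\ell$, then*
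$$v\le \operatorname{rk}E+\sum_{s=1}^{\ell}\operatorname{rk}B_s+2 .$$

The proof grows $E$ in the manner of an ear decomposition of a connected matroid (*e.g.*, Coullard & Hellerstein, 1996). To deduce Theorem 2.3, we expand the cumulant over collisions, as in the Mayer expansion of statistical mechanics. Disconnected terms cancel by independence. Inadmissible terms cancel in pairs, as in the broken-circuit argument of Whitney (1932). Lemma 2.4 bounds what remains.

## 3. Pattern Recovery

We now let $G$ be any finite group, unknown to the learner. Clustering the entries of $\hat W^0$ by value is wasteful, because typical gaps between filter values are of order $1/n$. The few largest values are much further apart, and their classes already determine the group action. This uses the fact, due to Ravanbakhsh et al. (2017), that a connected colored bipartite graph built from generators of a regular action has no further automorphisms. Starting from extreme values is also familiar from random graph isomorphism (Babai et al., 1980).

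Set $r=\lceil5\log_2n\rceil+1$ and proceed as follows.

1. In each row of $\hat W^0$, give color $s$ to the $s$-th largest entry, for $s=1,\dots,r$. View the colored cells as edges between rows and columns.
2. Report failure unless this graph is connected and each color is a perfect matching.
3. For each row $i$, extend $1\mapsto i$ to a color-preserving automorphism by following edges of equal color. Report failure if there is a conflict.
4. Output the orbits of these $n$ automorphisms on the cells.

**Theorem 3.1.** *This algorithm runs in polynomial time. For every group of order $n$, it outputs the exact sharing pattern with probability*
$$1-O\big(\sqrt{n/N}\,\log^3n+1/n\big).$$

**Corollary 3.2.** *If $N\ge n\log^7n$, averaging $\hat W^0$ over the recovered classes gives $\|\hat W-W\|_F^2/n^2\le(\log n)/N$ with probability $1-o(1)$.*

> **Example 3.1 (Images).** For $G=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, the numbers of examples are as follows. The first four rows refer to a fixed small risk, and tildes hide logarithmic factors.
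>
> | Task | Examples |
> |---|---|
> | Learning with the pattern given | $O(1)$ |
> | Learning by exhaustive search | $O(\log n)$ |
> | Learning at polylogarithmic degree | $\tilde\Theta(n)$ |
> | Learning a fully connected layer | $O(n)$ |
> | Exact pattern recovery in polynomial time | $\tilde O(n)$ |

## 4. Conclusion

An unknown convolution is statistically almost as cheap as a known one, but for low-degree learners it is almost as expensive as an arbitrary matrix. The change occurs in a polylogarithmic window around $N=n$. Below it, their risk is $1-o(1)$. Above it, a simple algorithm finds every tie and obtains the benefit of sharing.

The lower bound is unconditional for low-degree estimators. For arbitrary polynomial-time algorithms it is evidence and not a proof. It concerns dense filters and abelian groups, and we have not optimized the logarithmic factors. The threshold for non-abelian groups remains open.

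## References

Babai, L., Erdős, P., and Selkow, S. Random graph isomorphism. *SIAM J. Comput.*, 1980.

Coullard, C. and Hellerstein, L. Independence and port oracles for matroids, with an application to computational learning theory. *Combinatorica*, 1996.

Ding, J., Du, H., and Li, Z. Low-degree hardness of detection for correlated Erdős–Rényi graphs. Preprint, 2023.

Even, B., Giraud, C., and Verzelen, N. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946, 2025.

Huh, D. Open problem: Separating geometric and algorithmic compression via Cayley-table completion. arXiv:2605.29885, 2026.

Kiani, B., Le, T., Lawrence, H., Jegelka, S., and Weber, M. On the hardness of learning under symmetries. *ICLR*, 2024.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

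Li, Z., Zhang, Y., and Arora, S. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.

Mao, C., Wein, A. S., and Zhang, S. Detection-recovery gap for planted dense cycles. arXiv:2302.06737, 2023.

Neyshabur, B. Towards learning convolutions from scratch. *NeurIPS*, 2020.

Ng, A. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

Ravanbakhsh, S., Schneider, J., and Póczos, B. Equivariance through parameter-sharing. *ICML*, 2017.

Schramm, T. and Wein, A. S. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

Soleymani, A., Tahmasebi, B., Jaillet, P., and Jegelka, S. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.

Tahmasebi, B. and Weber, M. Adaptive symmetry discovery for dynamical system identification. arXiv:2608.08091, 2026.

Whitney, H. A logical expansion in mathematics. *Bull. Amer. Math. Soc.*, 1932.

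Yeh, R., Hu, Y.-T., Hasegawa-Johnson, M., and Schwing, A. Equivariance discovery by learned parameter-sharing. *AISTATS*, 2022.

Zhou, A., Knowles, T., and Finn, C. Meta-learning symmetries by reparameterization. *ICLR*, 2021.

## A. Proofs

**Proof** of Observation 1.1.

Given $W$, the estimator $\hat W^0$ is unbiased, and
$$\operatorname{Var}(y_ix_j\mid W)=\frac{1+\|w\|^2/n}{n}+\frac{W_{ij}^2}{n^2}.$$
Multiplying by $n^2/N$ and averaging over $W$ gives the first claim.

Let $P$ be the permutation matrix of one class. The average of $\hat W^0$ over this class is the sample mean of $y^{\mathsf T}Px=x^{\mathsf T}W^{\mathsf T}Px+z^{\mathsf T}Px$. Given $W$, this variable has variance at most $2\|W\|_F^2/n^2+1$, whose expectation is $3$. ∎

**Proof** of Proposition 1.2.

Assume $n$ is large, and write $\|M\|_4^4=\operatorname{tr}\big((MM^{\mathsf T})^2\big)$. Let $\mathcal C$ be the set of matrices $M_{ij}=w'(h'_j-g'_i)$ with entries in $\frac1n\mathbb Z$ and $\|M\|_4^4\le5n^3$, over all abelian groups of order $n$ and all bijections $g',h'$. There are at most $n$ such groups, and the entries are bounded by $n$. Hence $\log|\mathcal C|\le5n\log n$. Let $\hat W$ minimize $\|Y-MX\|_F$ over $\mathcal C$.

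The singular values of $W$ are the moduli of the Fourier coefficients of $w$. These coefficients are Gaussian, independent up to conjugation, and have fourth absolute moment at most $3n^2$. By Chebyshev's inequality, $\|W\|_4^4\le4n^3$ with probability $1-O(1/n)$.

Fix such a $W$. Rounding its filter gives $W^\circ\in\mathcal C$ with $\|W^\circ-W\|_F\le1$. By Markov's inequality, $\|(W^\circ-W)X\|_F^2\le N$ with probability at least $1-1/n$.

Put $t=6n\log n$. For $M\in\mathcal C$, the matrix $\Delta=M-W$ has $\|\Delta\|_4^4\le80n^3$. For independent standard Gaussians $\zeta_i$ and weights $a_i\ge0$, Laurent & Massart (2000, Lemma 1) give
$$\Pr\Big[\sum_i a_i(\zeta_i^2-1)\le-2\|a\|_2\sqrt t\Big]\le e^{-t}.$$
Combine this with the Gaussian tail bound and a union bound. With probability $1-O(1/n)$, every such $\Delta$ satisfies
$$\|\Delta X\|_F^2\ge\frac Nn\|\Delta\|_F^2-2\sqrt{80Nnt},\qquad 2|\langle Z,\Delta X\rangle|\le\tfrac12\|\Delta X\|_F^2+4t .$$
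Comparing $\hat W$ with $W^\circ$ and using the second inequality gives $\|(\hat W-W)X\|_F^2\le3N+16t$. The first then gives
$$\frac{\|\hat W-W\|_F^2}{n^2}\le\frac3n+\frac{96\log n}{N}+2\sqrt{\frac{480\log n}{N}} .$$
We always have $\|\hat W\|_F^2\le\sqrt5\,n^2$, and $\mathbb E\|W\|_F^4=O(n^4)$. So the excluded events add $O(n^{-1/2})$ to the risk, by Cauchy–Schwarz. The same two bounds show that the risk is $O(1)$, which covers $N<\log n$. ∎

**Proof** of Theorem 2.1.

We use Theorem 2.3, which is proved below. In case (a), let $\xi$ be an entry of $W$. In case (b), let $\xi=T_{ef}-\mathbb ET_{ef}$. Call the vertices involved in $\xi$ the *roots*. There are $v_0=2$ of them in case (a), and $v_0=4$ in case (b). Put $\gamma=N/n\le1$.

**I) Reduction to cumulants.** This step is the argument of Schramm & Wein (2022). Condition on $X$ and put $S=WX$. Let $\varphi$ have degree $D$, and set $\bar\varphi(z)=\mathbb E\varphi(S+z)$. By (B.2),
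$$\mathbb E[\xi\,\varphi(S+Z)]=\sum_{d=1}^D\frac1{d!}\sum_{u_1,\dots,u_d}\kappa(\xi,S_{u_1},\dots,S_{u_d})\;\mathbb E\,\partial_{u_1}\cdots\partial_{u_d}\bar\varphi(Z).$$
Apply Cauchy–Schwarz, then (B.3), then Jensen's inequality $\mathbb E\bar\varphi(Z)^2\le\mathbb E\varphi(Y)^2$. This gives $(\mathbb E\xi\varphi)^2\le H(X)\,\mathbb E\varphi^2$, where
$$H(X)=\sum_{d=1}^D\frac1{d!}\sum_{\mathbf i,\mathbf j,\mathbf j'\in[n]^d}\kappa_{\mathbf i\mathbf j}\,\kappa_{\mathbf i\mathbf j'}\prod_{s=1}^d(XX^{\mathsf T})_{j_sj'_s},\qquad \kappa_{\mathbf i\mathbf j}=\kappa(\xi,W_{i_1j_1},\dots,W_{i_dj_d}).$$
Completing the square and averaging over $X$ yields
$$\mathbb E(\varphi-\xi)^2\ge\mathbb E\xi^2-\mathbb EH(X).\tag{1}$$

**II) Averaging over the filter.** Given the positions, $W$ is a centered Gaussian array with covariances $T_{ef}$. So for any cells $e_s$,
$$\mathbb E\Big[\exp\Big(\sum_s\theta_sW_{e_s}\Big)\,\Big|\,g,h\Big]=\exp\Big(\tfrac12\sum_{s,s'}\theta_s\theta_{s'}T_{e_se_{s'}}\Big).$$
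Substitute this in the cumulant generating function and take the multilinear coefficient. We find that $\kappa_{\mathbf i\mathbf j}$ is a sum over the pairings of those arguments that are entries of $W$. Each term is the joint cumulant of the tie indicators of the pairs, together with $T_{ef}$ in case (b).

Thus $\kappa_{\mathbf i\mathbf j}=0$ unless $d=2k-1$ in case (a), or $d=2k-2$ in case (b), where $k$ is the number of indicators. In both cases $k\le d$.

If two paired cells share a row or a column, their indicator is constant. For $k\ge2$ that term vanishes. Theorem 2.3 applies to all other terms, and there are at most $(2k)^k$ of them. Let $v\le4k$ be the number of vertices involved, including the roots. Then
$$|\kappa_{\mathbf i\mathbf j}|\le\Gamma_k\,n^{1-v/2},\qquad\Gamma_k=(2^{2q+12}k^6)^k.\tag{2}$$
For $k=1$, the cumulant is $1$, $0$ or $1/(n-1)$ for $v=2,3,4$ respectively, so (2) still holds.

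**III) Averaging over the inputs.** Wick's formula gives
$$\mathbb E\prod_{s=1}^d(XX^{\mathsf T})_{j_sj_s'}=n^{-d}\sum_P N^{c(P)}\,\mathbf 1[\text{column indices paired by }P\text{ are equal}].$$
Here $P$ ranges over the pairings of the slots $1,\dots,d,1',\dots,d'$, and $c(P)$ counts the cycles that $P$ forms with the pairing $s\leftrightarrow s'$.

Fix $P$. Suppose it has $b$ pairs within the unprimed slots, and hence $b$ within the primed slots. Call these $2b$ pairs *internal*. Each cycle contains either one of the other $d-2b$ pairs or at least two internal pairs. Therefore $c(P)\le d-b$.

Group the triples $(\mathbf i,\mathbf j,\mathbf j')$ allowed by $P$ according to which indices equal each other or a root. There are $d$ row indices and $d$ free column indices. Each is new, equal to a root, or equal to an earlier index, which leaves at most $2k$ choices. So there are at most $(2k)^{2d}$ groups.

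Within one group, let $\rho$ be the number of distinct rows, $c_2$ the number of columns used by both cumulants, and $c_1$ the number used by only one. Roots are included in $\rho$ and $c_2$. A column used by only one cumulant occupies an internal pair, so $c_1\le2b$. By (2), the sum of $|\kappa_{\mathbf i\mathbf j}\kappa_{\mathbf i\mathbf j'}|$ over the group is at most
$$n^{\rho+c_1+c_2-v_0}\cdot\Gamma_k^2\,n^{2-\rho-c_2-c_1/2}\le\Gamma_k^2\,n^{2-v_0+b}.$$

Now $n^{-d}N^{d-b}n^b=\gamma^{d-b}\le\gamma^{\lceil d/2\rceil}$, and there are at most $2^dd!$ pairings $P$. So the $d$-th term of $\mathbb EH$ is at most
$$(8k^2)^d\,\Gamma_k^2\,n^{2-v_0}\gamma^{\lceil d/2\rceil}\le(Kk^{16})^k\,n^{2-v_0}\gamma^{\lceil d/2\rceil},\qquad K=2^{4q+30}.$$

Take $C\ge2K$, so that $Kk^{16}\gamma\le\frac12$ for all $k\le D$. In case (a), $\lceil d/2\rceil=k$, and
$$\mathbb EH\le K\gamma\sum_{k\ge1}k^{16}2^{1-k}.$$
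In case (b), $\lceil d/2\rceil=k-1$ with $k\ge2$, and
$$\mathbb EH\le\frac{K^2\gamma}{n^2}\sum_{k\ge2}k^{32}2^{2-k}.$$
In case (a), $\mathbb E\xi^2=1$. In case (b), $\mathbb ET_{ef}=1/(n-1)$, so $\mathbb E\xi^2\ge1/(2n)$. Both claims follow from (1) after enlarging $C$. ∎

**Proof** of Corollary 2.2.

The laws of $x$ and $z$ are invariant under permutations of coordinates. So an order-blind estimator has the same risk for every choice of $g,h$. This common value is its risk for random $g,h$. ∎

**Proof** of Theorem 2.3.

We use Lemma 2.4, which is proved next. Put $\varepsilon=2^q/n$ and $\varepsilon_0=1/v^2$. By (B.1) the cumulant is at most $k^k$ in absolute value, so we may assume $\varepsilon\le\varepsilon_0$.

Let $V$ be the set of vertices involved, $\mathcal T$ the indexed family of the $k$ tie forms, and $\Phi$ the set of collisions on $V$.

**I) Independent positions.** Give the vertices independent uniform positions. Equivalently, choose a uniform homomorphism $\mathbb Z^V\to G$. The true law of the positions is this law, conditioned on no collision vanishing.

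Let $p(M)$ be the probability, under independent positions, that every form in $M$ vanishes. The quotient of $\mathbb Z^V$ by the integer span of $M$ is $\mathbb Z^{v-\operatorname{rk}M}\oplus J$ for a finite group $J$. The order of $J$ divides every minor of size $\operatorname{rk}M$ of the coefficient matrix. Each form has Euclidean norm at most $2$, so Hadamard's inequality gives $|J|\le2^{\operatorname{rk}M}$. Since $G$ has $q$ cyclic factors, $|\operatorname{Hom}(J,G)|\le|J|^q$. Hence
$$p(M)=n^{-\operatorname{rk}M}\,|\operatorname{Hom}(J,G)|\le\varepsilon^{\operatorname{rk}M}.\tag{3}$$

If $M,M'$ are separated, then $\Lambda(M)\oplus\Lambda(M')$ is a direct summand of $\mathbb Z^V$. So the values of the forms in $M$ are independent of the values of those in $M'$.

**II) Expansion.** For $F\subseteq\Phi$, let $\kappa_F$ be the cumulant of $T_1,\dots,T_k$ conditioned on no member of $F$ vanishing. We want to bound $\kappa_\Phi$.

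For $B\subseteq\mathcal T$, the probability that all of $B$ and none of $F$ vanish is
$$Q_F(B)=\sum_{F'\subseteq F}(-1)^{|F'|}p(B\cup F').$$
Work modulo $\theta_1^2,\dots,\theta_k^2$, and write $\theta^B$ for the product of the variables indexed by $B$. Then $\kappa_F$ is the coefficient of $\theta_1\cdots\theta_k$ in $\log\sum_B\theta^BQ_F(B)$, because normalizing by $Q_F(\emptyset)$ changes only the constant term.

Since $1-Q_F(\emptyset)\le v^2/(2n)<1$, the series for the logarithm converges. It gives
$$\kappa_F=\sum_{\ell\ge1}\frac{(-1)^{\ell-1}}{\ell}\sum_{(B_s,F_s)_{s\le\ell}}\ \prod_{s=1}^\ell(-1)^{|F_s|}\,p(B_s\cup F_s).\tag{4}$$
The inner sum is over *lists*: the $B_s$ are disjoint, possibly empty, with union $\mathcal T$; each $F_s\subseteq F$; and no pair $(B_s,F_s)$ equals $(\emptyset,\emptyset)$.

Take $F=\Phi$. Define the *closure* of a list to be $\mathcal T$ together with all collisions in the rational span of $\mathcal T\cup F_1\cup\dots\cup F_\ell$.

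**III) Lists with disconnected closure cancel.** The closure depends only on $F^*=\bigcup_sF_s$. By inclusion–exclusion, the lists with a given $F^*$ contribute
$$\sum_{F\subseteq F^*}(-1)^{|F^*\setminus F|}\kappa_F\tag{5}$$
to (4). Suppose the closure splits into nonempty separated families $M,M'$. The family $\mathcal T\cup F^*$ has the same span as the closure, so it meets both parts. For any $F\subseteq F^*$, the two parts remain independent after conditioning on no member of $F$ vanishing.

If both parts contain tie forms, every $\kappa_F$ in (5) is zero. Otherwise one part, say $M'$, contains only collisions. Then $\kappa_F$ does not depend on $F\cap M'$, while $F^*\cap M'\neq\emptyset$. In either case (5) vanishes.

**IV) Inadmissible lists cancel.** Among the remaining lists of length $\ell$, consider those in which some $B_s$ is inadmissible. Take the first such $s$, and the first collision (in a fixed order) that is an integer combination of $B_s$. Add this collision to $F_s$ if it is absent, and remove it if it is present. This involution preserves the closure and $p(B_s\cup F_s)$, and it reverses the sign. So these lists sum to zero.

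**V) The remaining lists.** Such a list has a connected closure $E$, and every $B_s$ is admissible. Put $r_s=\operatorname{rk}(B_s\cup F_s)$. Both $\operatorname{rk}E$ and $\sum_s\operatorname{rk}B_s$ are at most $\sum_sr_s$. Lemma 2.4 therefore gives $\sum_sr_s\ge v/2-1$. By (3),
$$\prod_sp(B_s\cup F_s)\le(\varepsilon/\varepsilon_0)^{v/2-1}\prod_s\varepsilon_0^{\operatorname{rk}F_s}.\tag{6}$$

View $F_s$ as a graph on $V$, and let $\tau_s$ be its partition into components. The closure and $p(B_s\cup F_s)$ depend on $F_s$ only through $\tau_s$, and $\operatorname{rk}F_s=v-|\tau_s|$. So before taking absolute values, we may sum the signs over all $F_s$ with a given $\tau_s$. The result is the Möbius function of the partition lattice,
$$\mu(\tau)=\prod_{I\in\tau}(-1)^{|I|-1}(|I|-1)!.$$
Counting permutations by their cycles gives
$$\sum_\tau|\mu(\tau)|\,\varepsilon_0^{v-|\tau|}\le\prod_{j=1}^{v-1}(1+j\varepsilon_0)\le e^{1/2}<\tfrac53 .$$

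An index $s$ with $B_s\ne\emptyset$ thus contributes a factor of at most $5/3$. If $B_s=\emptyset$, the partition into singletons is excluded, and the factor is at most $2/3$. There are $\ell^k$ choices of $B_1,\dots,B_\ell$, and at most $k$ of these families are nonempty. By (4) and (6),
$$|\kappa_\Phi|\le(\varepsilon/\varepsilon_0)^{v/2-1}\big(\tfrac52\big)^k\sum_{\ell\ge1}\ell^{k-1}\big(\tfrac23\big)^\ell .$$
Since $\ell^{k-1}\le(k-1)!\binom{\ell+k-1}{k-1}$, the last sum is at most $(k-1)!\,3^k$. This proves the theorem. ∎

**Proof** of Lemma 2.4.

For $M\subseteq E$, let $v(M)$ be the number of vertices it touches, and put
$$\psi(M)=\operatorname{rk}M+\sum_s\operatorname{rk}(B_s\cap M).$$
A single tie form has $v(M)=4=\psi(M)+2$. It therefore suffices to enlarge any nonempty $M\ne E$ so that the increments satisfy $\Delta v\le\Delta\psi$.

Since $E$ is connected, there is a minimal $A\subseteq E\setminus M$ that is not separated from $M$. It is nonempty. Separation depends only on rational spans, so $A$ is linearly independent. By minimality, every proper subfamily of $A$ is linearly independent modulo $\operatorname{span}M$. We add $A$ to $M$. Call a vertex *old* if $M$ touches it, and *new* if only $A$ does.

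Each new vertex is touched by at least two members of $A$. Indeed, suppose that only $a\in A$ touches it. The coefficient of $a$ there is $\pm1$, so $a$ has an integer coefficient in any element of $\Lambda(M\cup A)$. Writing $A'=A\setminus\{a\}$, we get
$$\Lambda(M\cup A)=\mathbb Za\oplus\Lambda(M\cup A')=\mathbb Za\oplus\Lambda(A')\oplus\Lambda(M)=\Lambda(A)\oplus\Lambda(M).$$
This contradicts the choice of $A$.

Let $A$ contain $\alpha$ tie forms and $\beta$ collisions. It has $4\alpha+2\beta$ incidences with vertices, so $\Delta v\le2\alpha+\beta$. If $A$ is independent modulo $\operatorname{span}M$, then $\Delta\psi=(\alpha+\beta)+\alpha$, and we are done.

Otherwise there is a nonzero vector
$$u=\sum_{a\in A}c_a\,a\in\operatorname{span}M$$
with every $c_a\ne0$, and the rank increases by $\alpha+\beta-1$. The vector $u$ is supported on old vertices, and its coordinates sum to zero. So $A$ touches at least two old vertices, and $\Delta v\le2\alpha+\beta-1$. Two cases remain.

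- *$A$ is not contained in a single $B_s$.* Each $A\cap B_s$ is a proper subfamily of $A$, and hence is independent modulo $\operatorname{span}M$. So $\Delta\psi=(\alpha+\beta-1)+\alpha\ge\Delta v$.

- *$A\subseteq B_s$ for some $s$.* Now $\beta=0$ and $\Delta\psi\ge2\alpha-2$, so we need only exclude $\Delta v=2\alpha-1$. In that case every new vertex has exactly two incidences. There are just two other incidences, at distinct old vertices $o$ and $o'$.

  Since $u$ vanishes at new vertices, two forms sharing a new vertex have equal $|c_a|$, and their contributions there cancel. Let $c$ be the coefficient of the form touching $o$, and put
  $$u'=\sum_{a:\,|c_a|=|c|}\operatorname{sign}(c_a)\,a .$$
  Then $u'$ is supported in $\{o,o'\}$ and equals $\pm1$ at $o$. Its row coordinates sum to zero, as do its column coordinates. So $u'$ or $-u'$ is a collision, contradicting the admissibility of $B_s$. ∎

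**Proof** of Theorem 3.1.

The running time is clearly polynomial. We may assume that $n$ is large and $N\ge n$.

**I) The colors are correct.** With probability $1-O(1/n)$, we have $\|w\|^2\le2n$. Given such a $W$, the variable $ny_ix_j$ has mean $W_{ij}$ and subexponential norm $O(\sqrt n)$. By Bernstein's inequality and a union bound, with probability $1-O(1/n)$,
$$\max_{i,j}|\hat W^0_{ij}-W_{ij}|\le\delta:=C'\sqrt{n\log n/N},$$
where $C'$ is an absolute constant.

Let $u$ be the level that a standard Gaussian exceeds with probability $4r/n$. By a Chernoff bound, at least $r+1$ filter values exceed $u$, except with probability $O(1/n)$. Mills' inequality shows that the Gaussian density above $u$ is $O(r\sqrt{\log n}/n)$. So the expected number of pairs of filter values above $u$ and within $2\delta$ of each other is
$$O\big(r^2\delta\sqrt{\log n}\big)=O\big(\sqrt{n/N}\,\log^3n\big).$$
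Suppose there is no such pair, and let $a_s\in G$ be the location of the $s$-th largest filter value. Then color $s$ joins row $i$ to column $j$ exactly when $h_j=g_ia_s$. This is a perfect matching.

**II) The graph is connected.** Following color $s$ and then color $1$ multiplies the position of a row on the right by $a_sa_1^{-1}$. So the graph is connected if these elements generate $G$.

For $s=2,\dots,r$, they form a uniform sample without replacement from $G\setminus\{1\}$. While the subgroup generated so far is proper, the next element falls outside it with probability at least $1/2$, and then the index at least halves. Let $I_s$ be the index after step $s$ if the subgroup is proper, and $0$ otherwise. Then $I_1=n$ and $\mathbb EI_{s+1}\le\frac34\mathbb EI_s$. So generation fails with probability at most $n(3/4)^{r-1}\le1/n$.

**III) The orbits are the classes.** Each vertex has one edge of each color, and the graph is connected. So a color-preserving automorphism is determined by the image of row $1$. Left multiplication of all positions by an element of $G$ is such an automorphism, and these maps send row $1$ to every row. Step 3 therefore finds exactly these $n$ maps, and their orbits form the sharing pattern. ∎

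**Proof** of Corollary 3.2.

By Theorem 3.1, the estimator equals the averaged estimator of Observation 1.1 with probability $1-o(1)$. By Markov's inequality, the error of the latter exceeds $(\log n)/N$ with probability at most $3/\log n$. ∎

## B. Background on Cumulants

The **joint cumulant** $\kappa(U_1,\dots,U_k)$ is the coefficient of $\theta_1\cdots\theta_k$ in the formal series $\log\mathbb E\exp(\sum_s\theta_sU_s)$. It is multilinear. It vanishes if its arguments split into two nonempty independent groups. In particular, for $k\ge2$ it is unchanged when a constant is added to an argument.

In terms of moments,
$$\kappa(U_1,\dots,U_k)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\mathbb E\prod_{s\in I}U_s,\tag{B.1}$$
where $\pi$ ranges over the partitions of $[k]$. There are at most $k^k$ ordered partitions of $[k]$, so $|\kappa|\le k^k$ when the $U_s$ are indicators.

**Cumulant Expansion.** Let the scalar $\xi$ and the vector $S$ have moments of all orders. For every polynomial $\varphi$,
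$$\mathbb E[\xi\,\varphi(S)]=\sum_{d\ge0}\frac1{d!}\sum_{u_1,\dots,u_d}\kappa(\xi,S_{u_1},\dots,S_{u_d})\;\mathbb E\,\partial_{u_1}\cdots\partial_{u_d}\varphi(S).\tag{B.2}$$
To see this, compare coefficients of $\theta$ in
$$\mathbb E[\xi e^{\theta\cdot S}]=\mathbb E[e^{\theta\cdot S}]\cdot\partial_t\log\mathbb E\,e^{t\xi+\theta\cdot S}\big|_{t=0}.$$

**Hermite Expansion.** For a standard Gaussian vector $Z$ and a polynomial $\varphi$, Parseval's identity in the Hermite basis reads
$$\mathbb E\,\varphi(Z)^2=\sum_{d\ge0}\frac1{d!}\sum_{u_1,\dots,u_d}\big(\mathbb E\,\partial_{u_1}\cdots\partial_{u_d}\varphi(Z)\big)^2.\tag{B.3}$$
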